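# Distributionally Robust Universal Classification of Two Gaussians: A Sharp Superexponential Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-sample Distributionally Robust Universal Classification (DRUC), introduced by Chen and Xie, relabels the training points to minimize the worst-case 0-1 loss over a Wasserstein ball and predicts with the closest relabeled point. Its known finite-sample guarantees grow superexponentially in the dimension $d$. We determine how much of this growth is necessary for two equally likely classes $N(\pm\mu e_1,I_d)$, with $\mu$ fixed and $d\to\infty$. For the type-1 distance and $n=(\sqrt d/\rho)^d$ samples with $\rho$ fixed, we find an explicit threshold $\rho_*(\mu)$. If $\rho<\rho_*$, a fixed choice of parameters attains the Bayes risk in the limit. If $\rho>\rho_*$, no choice with optimal value below one does, even if it depends on the data. For the type-$p$ distance, the sample size beyond which a small fixed excess risk is guaranteed has $d$-th root of order $\sqrt{d/\min\{p,\sqrt d\}}$. No transportation cost that is a nondecreasing function of Euclidean distance improves on the order $d^{1/4}$.

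*Key words:* Universal classification; distributionally robust optimization; sample size; lower bound; phase transition.

## 1. Introduction

Let $Y$ be uniform on $\{\pm1\}$ and let $X\mid Y\sim N(Y\mu e_1,I_d)$, where $\mu>0$ is fixed. Write $T$ for the first coordinate of $X$. The Bayes classifier is $\operatorname{sgn}T$, and its risk is $\Phi(-\mu)$. Given i.i.d. data $(X_i,Y_i)_{i\in[n]}$ with empirical law $\widehat{\mathbb P}_n$, consider the in-sample DRUC problem

$$v_n=\min_{f\in\{\pm1\}^n}v_n(f),\qquad v_n(f)=\sup_{\mathbb P:\ \mathcal W(\mathbb P,\widehat{\mathbb P}_n)\le\theta}\mathbb P\{f(X)\ne Y\}.\tag{1}$$

Here $f$ labels the sample points, and $\mathbb P$ is supported on $\{X_1,\dots,X_n\}\times\{\pm1\}$. The discrepancy $\mathcal W$ is the optimal transport cost for

$$c(\|x-x'\|)+\kappa\mathbb 1_{\{y\ne y'\}},$$

where $\theta,\kappa\in(0,\infty)$ and the *cost* $c:[0,\infty)\to[0,\infty]$ is nondecreasing with $c(0)=0$. Chen and Xie (2025) study the type-1 cost $c(s)=s$. The type-$p$ cost is $c(s)=s^p$.

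A policy $f$ is deployed through its closest-label extension $\tilde f$, which copies the label of the nearest sample point. We measure its quality in and out of the sample by

$$\operatorname{err}(f)=\tfrac1n\#\{i:f(X_i)\ne\operatorname{sgn}T_i\},\qquad \operatorname{exc}(f)=\mathbb P\{\tilde f(X)\ne Y\mid\text{data}\}-\Phi(-\mu).$$

The linear rule $x\mapsto\operatorname{sgn}\langle x,\sum_iY_iX_i\rangle$ has vanishing excess risk once $n/d\to\infty$. For the same model, Proposition 7 of Chen and Xie uses $C^dd^d$ samples to bring the value $v_n$ close to the Bayes risk. Their Section 4.4 attributes the superexponential factor to the grid used in the proof. We ask whether a finer analysis, better parameters, or another cost could remove it.

We call $(c,\theta,\kappa)$ a *tuning*. It is *nontrivial* if $v_n<1$; otherwise every policy is optimal. As $d,n\to\infty$, we say that a family of costs

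- *succeeds* if some deterministic tunings are nontrivial with high probability, and the maximum of $\operatorname{err}(f)+\operatorname{exc}(f)$ over their optimal policies tends to zero in probability;
- *fails in sample* if, for every $\delta_d\to0$, with high probability no optimal policy of any nontrivial tuning has $\operatorname{err}(f)\le\delta_d$;
- *fails out of sample* if the same holds with $\operatorname{exc}$ in place of $\operatorname{err}$.

Failure thus covers tunings chosen with knowledge of both $\mu$ and the data. The relevant scale is

$$\rho_d=\sqrt d\,n^{-1/d},\qquad\text{that is,}\qquad n=(\sqrt d/\rho_d)^d .$$

### 1.1. Literature Review

The closest work is Chen and Xie (2025), which gives sufficient sample sizes for the optimal value of (1). The rate $n^{-1/d}$ for empirical measures is classical (Dudley 1969). It does not by itself limit a robust learner, since restricted hypothesis classes can avoid it (Gao 2023). García Trillos and Murray (2017) identify overfitting and underfitting regimes for a graph-regularized classifier in fixed dimension. Yang et al. (2020) and Bhattacharjee and Chaudhuri (2020) study robust nearest-neighbor rules that delete sample points.

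For two Gaussians and bounded perturbations, the optimal robust classifier is known at the population level (Bhagoji et al. 2019, Pydi and Jog 2020), and Dan et al. (2020) learn it at a parametric rate. These results do not describe the optimizer over all labelings of a high-dimensional sample.

We use several existing ideas. Noise coordinates add a nearly constant amount to squared distances (Hall et al. 2005). Points of small norm attract nearest neighbors (Radovanović et al. 2010; see H. Chen 2026 for $\log n$ proportional to $d$). Homogeneous Poisson–Voronoi cells have concentrated volumes in high dimension (Alishahi and Sharifitabar 2008). Our level-set step follows the coarea argument of Bungert et al. (2023), and the reduction to half-lines by isoperimetry follows Dobriban et al. (2023). The sign-change argument in Appendix A.7 is of the kind developed by Karlin (1968).

### 1.2. Summary of Contributions

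All results concern exact optimizers of (1) in the Gaussian model above.

(i) For the type-1 cost, we find an explicit $\rho_*(\mu)\in(0,\infty)$. The method succeeds if $\rho_d\to\rho<\rho_*$ and fails in sample if $\liminf\rho_d>\rho_*$. In the latter case it also fails out of sample, provided $\rho_d=O(d^{1/4})$.

(ii) We compute the limit of $v_n$ when $\rho_d$ has a finite positive limit. For fixed parameters, this identifies $d^{d/2}$ as the superexponential factor needed for the value to approximate the Bayes risk.

(iii) We determine the $d$-th root of the sample size beyond which a small fixed excess risk is guaranteed, up to a constant factor, for every type-$p$ cost and for the best possible cost. Raising $p$ helps until $p$ reaches $\sqrt d$. The remaining factor $d^{d/4}$ cannot be removed by any cost.

**Organization.** Section 2 describes the objective and the sample. Section 3 treats the type-1 cost, Section 4 treats other costs, and Section 5 concludes.

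**Notation.** We write $\varphi,\Phi$ for the standard normal density and distribution function, $\nu_\pm=N(\pm\mu,1)$, and $\nu=(\nu_++\nu_-)/2$. "With high probability" (w.h.p.) means with probability tending to one. The Bayes policy is $f_0(X_i)=\operatorname{sgn}T_i$, and the interpolating policy is $f_1(X_i)=Y_i$.

## 2. The Worst-case Objective and the Geometry of the Sample

### 2.1. An Equivalent Representation

Define the margins and their truncated average by

$$s_i(f)=\min\{\|X_i-X_j\|:f(X_j)\ne Y_i\},\qquad G_r(f)=\frac1n\sum_{i}\min\{c(s_i(f)),r\},$$

with $\min\emptyset=\infty$ and $c(\infty)=\infty$. As a function of $r$, $G_r(f)$ is nondecreasing and 1-Lipschitz, and $G_r(f)/r$ is nonincreasing. The first part of the next lemma is Chen and Xie's dual representation, written for a general cost.

**Lemma 1.**

(i) *We have $v_n(f)=\min\{1,\inf_{0<r\le\kappa}[1+(\theta-G_r(f))/r]\}$. For a nontrivial tuning, each optimal $f$ maximizes $G_r$ for some $r\le\kappa$ with $G_r(f)>\theta$.*

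(ii) *If $G_r(f)/r\le\Phi(\mu)G_r(f')/r+\eta$ for some policy $f'$ and some $\eta<\Phi(-\mu)/2$, then $f$ does not maximize $G_r$.*

*Proof:* See Appendix A.1. □

### 2.2. Distances between Sample Points

Put $k=d-1$ and write $X=(T,RU)$, with $U$ uniform on the unit sphere of $\mathbb R^k$. Let $V=R-\sqrt k$. The variables $(Y,T)$, $V$ and $U$ are independent. The density of $V$ is at most one and converges locally uniformly to that of $N(0,1/2)$.

Let $\Pi(a)=\mathbb P\{\|U-U'\|\le a\}$ for an independent copy $U'$. Define $a\le\sqrt2$ by $\Pi(a)=1/n$, and set

$$b=\sqrt k\,a,\qquad \lambda=b^2/\sqrt k,\qquad \ell_i=b^2+2\lambda V_i-\lambda^2/4 .$$

**Lemma 2.**

(i) *We have $(1-o(1))\rho_d-o(1)\le b\le(\sqrt2+o(1))\rho_d$. If $\rho_d=o(\sqrt d)$, then $b=(1+o(1))\rho_d+o(1)$.*

(ii) *There are $a_\pm=a(1+o(k^{-1/2}))$ with $n\Pi(a_-)\to0$ and $n\Pi(a_+)\to\infty$.*

*Proof:* See Appendix A.2. □

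Call $i$ *isolated* if $\|U_i-U_j\|>a_-$ for all $j\ne i$. All but $o_P(n)$ indices are isolated. Call $i$ and $j$ *adjacent* if $\|U_i-U_j\|\le a_+$. We have

$$\|X_i-X_j\|^2=(T_i-T_j)^2+(R_i-R_j)^2+R_iR_j\|U_i-U_j\|^2.\tag{2}$$

Fix $M$. If $i$ is isolated and $|V_i|\le M$, minimizing over $R_j$ gives, for every $j\ne i$,

$$\|X_i-X_j\|^2\ge(T_i-T_j)^2+R_i^2a_-^2(1-a_-^2/4).\tag{3}$$

The last term is always at least $(1/2-o(1))b^2$, and it equals $\ell_i+o(1)$ when $\lambda=O(1)$.

If $i,j$ are adjacent and $|V_i|,|V_j|\le M$, then

$$\begin{aligned}\|X_i-X_j\|^2&\le b^2+\lambda(V_i+V_j)+(T_i-T_j)^2+(V_i-V_j)^2+o(\lambda)\\&=\ell_i+(T_i-T_j)^2+(V_j-V_i+\lambda/2)^2+o(\lambda).\end{aligned}\tag{4}$$

A *cell* $\{y\}\times I\times J$ consists of the indices with $Y_i=y$, $T_i\in I$ and $V_i\in J$, where $I,J$ are fixed bounded intervals of positive length. The next lemma says that any two cells are almost perfectly matched by adjacency.

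**Lemma 3.** *Let $\mathcal C,\mathcal C'$ be equal or disjoint cells. Uniformly over $S\subseteq\mathcal C'$, the fraction of $\mathcal C$ adjacent to a member of $S$ is at least $|S|/|\mathcal C'|-o_P(1)$.*

*Proof:* See Appendix A.3. □

Consequently, changing a few labels of the Bayes policy cannot substantially enlarge many margins.

**Lemma 4.** *Suppose that (a) $\lambda$ has a finite limit, or (b) $b\to\infty$. For every $\eta>0$ there is $\delta>0$ such that, w.h.p., every $f$ with $\operatorname{err}(f)\le\delta$ satisfies the following for all but $\eta n$ indices. If $Y_iT_i<0$, then $s_i(f)=0$. If $Y_iT_i>0$, then $s_i(f)^2\le\ell_i+T_i^2+\eta$ in case (a), and $s_i(f)\le(1+\eta)b$ in case (b).*

*Proof:* See Appendix A.4. □

Finally, we compare the two error measures.

**Lemma 5.** *Suppose that $\rho_d=O(d^{1/4})$. For every $\eta>0$ there are a constant $C$ and random variables $\Delta_d\ge0$ with $\limsup\mathbb E\Delta_d\le\eta$ such that, for all $f$,*

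$$\operatorname{exc}(f)\le C\operatorname{err}(f)+\Delta_d,\qquad \operatorname{err}(f)\le C\operatorname{exc}(f)+\Delta_d .$$

*Proof:* See Appendix A.5. □

In this range, Markov's inequality shows that it suffices to prove success or failure for $\operatorname{err}$.

## 3. The Sharp Threshold for the Type-1 Cost

Throughout this section, $c(s)=s$.

### 3.1. A One-dimensional Limit

When $\rho_d\to\rho\in(0,\infty)$, the noise coordinates add $\rho^2$ to the squared distance from a point to its neighbors. A margin $s>\rho$ therefore corresponds to a distance $h(s)=\sqrt{s^2-\rho^2}$ along the first coordinate.

A *cover* is a pair of Borel sets with $A\cup B=\mathbb R$. The sets record where the labels $+$ and $-$ may be used, and on their overlap the observed labels are kept. Write $A^h=\{t:\operatorname{dist}(t,A)\le h\}$. For $r>\rho$, define

$$F_r(A)=\rho\,\nu_+(A)+\int_\rho^r\big(1-\nu_-(A^{h(s)})\big)ds,\qquad \Gamma_r(A,B)=\tfrac12\big(F_r(A)+F_r(-B)\big),$$

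$$e(A,B)=\nu(A\cap(-\infty,0))+\nu(B\cap(0,\infty)).$$

For $\beta\in[-\infty,\infty]$, we abbreviate

$$F_r(\beta)=F_r([-\beta,\infty))=\rho\,\Phi(\mu+\beta)+\int_\rho^r\Phi(\mu-\beta-h(s))\,ds .$$

The Bayes cover $([0,\infty),(-\infty,0])$ has value $F_r(0)$. Let $\Gamma^*(r)$ be the supremum of $\Gamma_r$ over covers, and put $\Gamma^*(r)=r$ for $r\le\rho$.

**Proposition 1.** *Suppose that $\rho_d\to\rho\in(0,\infty)$. Then $\max_fG_r(f)\to\Gamma^*(r)$ in probability, uniformly for bounded $r$. For fixed $r>\rho$ and $\gamma\ge0$, we also have $G_r(f_0)\ge F_r(0)-o_P(1)$ and*

$$\max_f\{G_r(f)+\gamma\operatorname{err}(f)\}\le\sup_{(A,B)}\{\Gamma_r(A,B)+\gamma e(A,B)\}+o_P(1).\tag{5}$$

*Proof:* See Appendix A.6. □

### 3.2. The Threshold

Define

$$m_\rho(dh)=\frac{h\,e^{\mu h-h^2/2}}{\rho\sqrt{\rho^2+h^2}}\,dh,\qquad \psi(x)=\frac{\Phi(x)-1/2}{\varphi(x)} .$$

Let $\rho_*=\rho_*(\mu)$ be the supremum of the $\rho>0$ for which some $H>0$ satisfies

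$$\text{(A) }\int_0^Hdm_\rho>1,\qquad \text{(B) }\int_0^H(h-\mu)\,dm_\rho<\mu,\qquad \text{(C) }\int_0^H\psi(h-\mu)\,dm_\rho<\psi(\mu).$$

With $H=h(r)$, each condition excludes one competitor of the Bayes cover. Condition (A) excludes keeping the observed labels in a thin layer, (B) excludes a small shift of the boundary, and (C) excludes a constant classifier. These three tests turn out to decide global optimality. For illustration, numerical quadrature gives $\rho_*(1)\approx1.8$.

**Proposition 2.** *We have $0<\rho_*<\infty$.*

(i) *If $0<\rho<\rho_*$, there are $r_1>r_0>\rho$ such that the following holds for every $r\in[r_0,r_1]$. We have $\Gamma^*(r)=F_r(0)$, and for every $\eta>0$ there is $\gamma>0$ with $\Gamma_r+\gamma e\le F_r(0)+\gamma\eta$ on all covers.*

(ii) *If $\rho>\rho_*$, then $\Gamma^*(r)>F_r(0)$ for every $r>\rho$.*

*Proof:* See Appendix A.7. □

**Theorem 1.** *Let $d,n\to\infty$.*

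(i) *If $\rho_d\to\rho<\rho_*$, the type-1 cost succeeds. When $\rho>0$, the parameters $\theta,\kappa$ can be chosen independently of $d$.*

(ii) *If $\liminf\rho_d>\rho_*$, the type-1 cost fails in sample. If also $\rho_d=O(d^{1/4})$, it fails out of sample.*

*Proof:* See Appendix A.8. □

The same limit determines the optimal value, which is the quantity bounded by Chen and Xie.

**Corollary 1.** *Fix $0<\theta<\kappa$ and suppose that $\rho_d\to\rho\in(0,\infty)$. Then, in probability,*

$$v_n\to\min\Big\{1,\min_{\theta\le r\le\kappa}\Big[1+\frac{\theta-\Gamma^*(r)}r\Big]\Big\}.$$

*If $\rho\le\theta<1$ and $\kappa\ge\sqrt\theta$, the limit lies in $[\Phi(-\mu),\Phi(-\mu)+2\sqrt\theta]$. If $\rho\ge\kappa$, it equals $\theta/\kappa$ for every $\mu$.*

*Proof:* See Appendix A.9. □

## 4. Other Transportation Costs

### 4.1. Upper and Lower Bounds

To recognize the Bayes boundary, a cost must respond to a change of order one in squared distance. There are two obstacles. The type-$p$ cost changes by a factor of only $e^{O(p/\rho_d^2)}$. In addition, the squared nearest-neighbor distance varies by order $\rho_d^2/\sqrt d$ with the norm of the point, which hides the change from every cost. The following theorem shows that the method succeeds when both obstacles vanish.

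**Theorem 2.** *There is a constant $C_\mu$ such that the following statements hold for every sequence $p=p_d\in[1,\infty)$.*

(i) *If $\rho_d^2=o(\min\{p,\sqrt d\})$, the type-$p$ cost succeeds.*

(ii) *If $\rho_d=O(d^{1/4})$ and $\liminf\rho_d^2/p>C_\mu$, the type-$p$ cost fails in and out of sample.*

(iii) *If $\rho_d=O(d^{1/4})$ and $\liminf\rho_d^2/\sqrt d>C_\mu$, the family of all costs fails in and out of sample.*

*Proof:* See Appendix A.10. □

### 4.2. Summary of Results and Discussions

For a family of costs, let $N(d,\delta)$ be the least $N$ with the following property. For every $n\ge N$, some deterministic tuning is, with probability at least $1/2$, nontrivial and such that all its optimal policies have $\operatorname{exc}(f)\le\delta$.

**Corollary 2.**

(i) *For the type-1 cost and any $0<\rho<\rho_*<\rho'$, all sufficiently small $\delta>0$ satisfy, for large $d$,*

$$(\sqrt d/\rho')^d\le N(d,\delta)\le\lceil(\sqrt d/\rho)^d\rceil .$$

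(ii) *Fix a sufficiently small $\delta>0$. As $d\to\infty$, with constants depending only on $\mu$ and $\delta$,*

$$N(d,\delta)^{1/d}=\begin{cases}\Theta\Big(\sqrt{d/\min\{p,\sqrt d\}}\Big)&\text{for the type-}p\text{ cost, uniformly in }p\ge1,\\ \Theta(d^{1/4})&\text{for the family of all costs.}\end{cases}$$

*Proof:* See Appendix A.11. □

Like the guarantees of Chen and Xie, $N(d,\delta)$ refers to all sample sizes beyond a threshold. We do not determine the out-of-sample risk when $\rho_d/d^{1/4}\to\infty$. In that range a vanishing fraction of the sample may supply most nearest neighbors, and our only lower bound is the in-sample statement of Theorem 1(ii).

## 5. Conclusion

For two Gaussian classes, the superexponential sample size of in-sample DRUC belongs to the method itself. The type-1 formulation has a sharp threshold at $(\sqrt d/\rho_*)^d$. Changing the cost can lower the superexponential factor in the guarantee from $d^{d/2}$ to $d^{d/4}$, and no further. The corresponding thresholds for Chen and Xie's rounding algorithm MaxLin, and for costs learned from the direction of the signal, are not addressed here.

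## Appendix A. Proofs

### A.1 Proof of Lemma 1

The cheapest way to misclassify a unit of mass from observation $i$ costs $c_i=\min\{\kappa,c(s_i(f))\}$. The adversary therefore solves a fractional knapsack problem, whose dual gives

$$v_n(f)=\min_{\alpha\ge0}\Big\{\alpha\theta+\frac1n\sum_i(1-\alpha c_i)^+\Big\}.$$

The objective equals one at $\alpha=0$ and is affine on $[0,1/\kappa]$. Substituting $r=1/\alpha$ proves the formula.

If $f$ is optimal and $v_n<1$, take $r$ attaining the minimum for $f$. Then $G_r(f)>\theta$, and a policy with larger $G_r$ would have a smaller value.

For (ii), the constant policy with the majority label has $G_r/r\ge1/2$. If $f$ were a maximizer, then $\eta\ge(1-\Phi(\mu))G_r(f)/r\ge\Phi(-\mu)/2$. □

### A.2 Proof of Lemma 2

With $C_k=\Gamma(k/2)/(\sqrt\pi\,\Gamma((k-1)/2))\sim\sqrt{k/2\pi}$, the spherical cap formula is

$$\Pi(a)=C_k\int_0^at^{k-2}(1-t^2/4)^{(k-3)/2}dt .$$

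Bounding the last factor by its values at the endpoints gives

$$(1-o(1))\,n^{-1/(d-2)}\le a\le(1+o(1))\,\frac{n^{-1/(d-2)}}{\sqrt{1-a^2/4}} .$$

For $x=n^{-1/d}$, we have $0\le x-x^{d/(d-2)}\le2x\ln(1/x)/(d-2)=O(1/d)$. This proves (i).

For $0<\tau<1$ and $t\le a_0\le\sqrt2$,

$$\tau\,\frac{1-\tau t^2/4}{1-t^2/4}=\tau\Big(1+\frac{(1-\tau)t^2}{4-t^2}\Big)\le e^{-(1-\tau)(1-a_0^2/2)} .$$

A change of variables in the cap formula then yields

$$\Pi(\sqrt\tau a_0)\le\Pi(a_0)\exp\{-(k-3)(1-\tau)(1-a_0^2/2)/2\}.\tag{6}$$

Put $z=\sqrt k(1-a^2/2)$. Since $\mathbb P\{\sqrt k\langle U,U'\rangle\ge z\}=1/n$ and $\sqrt k\langle U,U'\rangle$ is asymptotically standard normal, $z\to\infty$. Choose $\tau=1-(kz)^{-1/2}$, $a_-=\sqrt\tau a$ and $a_+=a/\sqrt\tau$. Then $\sqrt k(1-a_+^2/2)=z-o(1)$. For both $a_0=a$ and $a_0=a_+$, the exponential factor in (6) is $e^{-(1/2+o(1))\sqrt z}\to0$. This proves (ii). □

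### A.3 Proof of Lemma 3

The case $\mathcal C=\mathcal C'$ is immediate, since each index is adjacent to itself. Otherwise, condition on all $(Y_i,T_i,V_i)$. W.h.p. both cells have size proportional to $n$. Write $\pi_+=\Pi(a_+)$.

In the bipartite adjacency graph, each degree is binomial with mean $|\mathcal C'|\pi_+$ or $|\mathcal C|\pi_+$, and both means diverge. On each side, the sum of the absolute deviations of the degrees from their means is therefore $o_P(|\mathcal C||\mathcal C'|\pi_+)$. Every edge meeting $S$ meets its neighborhood $\mathcal N(S)$, so

$$|S||\mathcal C|\pi_+\le|\mathcal N(S)||\mathcal C'|\pi_++o_P(|\mathcal C||\mathcal C'|\pi_+),$$

with an error independent of $S$. □

### A.4 Proof of Lemma 4

At most $\delta n$ indices have $Y_iT_i<0$ and $s_i(f)>0$. Choose $M$ so that $\mathbb P\{\max(|T|,|V|)>M\}<\eta/4$. Divide the region $\{YT>0,\ |T|,|V|\le M\}$ into cells $\mathcal C=\{y\}\times I\times J$ with sides at most $w$.

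Pair $\mathcal C$ with $\mathcal C'=\{-y\}\times(-y(0,w])\times J'$, where $J'=J-\lim\lambda/2$ in case (a) and $J'=J$ in case (b). The Bayes label on $\mathcal C'$ is $-y$. If $\delta$ is small enough, w.h.p. every $f$ with $\operatorname{err}(f)\le\delta$ gives this label to a fraction at least $1-\eta/4$ of each $\mathcal C'$.

By Lemma 3, all but a fraction $\eta/4+o_P(1)$ of $\mathcal C$ is adjacent to such an index. For these $i$, (4) bounds $s_i(f)^2$ by

- $\ell_i+(|T_i|+w)^2+w^2+o(1)$ in case (a);
- $b^2+O(1+\lambda)=(1+o(1))b^2$ in case (b).

Take $w$ small, and then $\delta<\eta/4$ small. □

### A.5 Proof of Lemma 5

**Step I. Local estimates.** Define $\varepsilon$ by $n\varepsilon^{k+1}C_k/(k-1)=1$. Then $\varepsilon\sim n^{-1/d}$, so $\sqrt k\varepsilon^2=O(1)$. The angle $\Theta$ between $U$ and $U'$ has density $C_k\sin^{k-2}$. Hence, uniformly for $s\le2\varepsilon$,

$$\mathbb P\{\Theta<\pi/2,\ \sin\Theta\le s\}=(1+o(1))\,\frac{(s/\varepsilon)^{k-1}}{n\varepsilon^2}.\tag{7}$$

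Fix a test point $X=(T,RU)$ with $|T|,|V|\le M$. Give a sample point $X'=(T',R'U')$ the score $Q=\|X-X'\|^2/\varepsilon^2-R^2$. The nearest neighbor has the smallest score. By (2), $Q=\xi^2+\zeta^2+z$, where

$$\xi=\frac{T'-T}{\varepsilon},\qquad \zeta=\frac{R'-R\cos\Theta}{\varepsilon},\qquad z=R^2\Big(\frac{\sin^2\Theta}{\varepsilon^2}-1\Big).$$

Angles $\Theta\ge\pi/2$ give $\|X-X'\|\ge R$ and hence scores tending to infinity, so we consider only $\Theta<\pi/2$.

By (7), $n\varepsilon^2\,\mathbb P\{z\le u\}$ tends to $e^{u/2}$ for fixed $u$, and is at most $2e^{u/3}$ for all $u\le0$ when $d$ is large. Given $\Theta$, the density of $(\xi,\zeta)$ is at most $\varepsilon^2$. When $\sin\Theta\le2\varepsilon$, it is at least $c_M\varepsilon^2$ on the unit disc, for some $c_M>0$, because $R(1-\cos\Theta)=O(1)$. Thus, for fixed $L\ge0$, $K\ge-L$ and large $d$,

$$n\,\mathbb P\{Q\le K\}\ge c'_Me^{K/2},\qquad n\,\mathbb P\{Q\le K,\ z\le-L\}\le C_0(K+L+1)e^{-L/3},\tag{8}$$

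where $c'_M>0$ and $C_0$ is absolute. The first bound uses $z\le K-1$ and the unit disc. The second sums over the slices $-L-j-1<z\le-L-j$, on which $(\xi,\zeta)$ lies in a disc of area $\pi(K+L+j+1)$.

**Step II. The bound on $\operatorname{exc}$.** By (8), we can choose $M$, then $K>0$, then $L$, so that the following holds with probability at least $1-\eta$ over the test point and the data: $|T|,|V|\le M$, and the nearest neighbor $X_j$ has $Q\le K$ and $z>-L$.

On this event, $R|\cos\Theta-\sqrt{1-\varepsilon^2}|\le\varepsilon^2|z|/R=o(\varepsilon)$. With $K'=\sqrt{K+L}+1$, the test point therefore lies in

$$W_j=\big\{|T-T_j|\le K'\varepsilon,\ \ |R\sqrt{1-\varepsilon^2}-R_j|\le K'\varepsilon,\ \ \Theta<\pi/2,\ \ \sin^2\Theta\le\varepsilon^2(1+2K/k)\big\}.$$

By independence and (7), $W_j$ has probability at most $C_1/n$, whatever $X_j$ is. Let $\Delta$ be the probability of the exceptional event given the data. Then $\mathbb E\Delta\le\eta$, and for all $f$,

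$$\operatorname{exc}(f)\le C_1\operatorname{err}(f)+\Delta+\mathbb P\{|T|\le K'\varepsilon\}.$$

**Step III. The bound on $\operatorname{err}$.** Choose $M$ and $L\ge3$ afresh. For $j$ with $1/M\le|T_j|\le M$ and $|V_j|\le M$, let

$$W'_j=\big\{|T-T_j|\le\varepsilon,\ \ |R\sqrt{1-\varepsilon^2}-R_j|\le\varepsilon,\ \ \Theta<\pi/2,\ \ -L-1\le k(\sin^2\Theta/\varepsilon^2-1)\le-L\big\}.$$

By (7), its probability is at least $c_2/n$ for some $c_2=c_2(M,L)>0$. Each test point in $W'_j$ has bounded $T,V$ and gives $X_j$ a score at most $3-L$. By (8), the probability that another sample point scores at most $3-L$ is at most $C_0e^{1-L/3}$.

Call such a $j$ *good* if at least half of the probability of $W'_j$ lies in the Voronoi cell of $X_j$. Given $X_j$, Fubini's theorem and Markov's inequality show that this fails with probability at most $2C_0e^{1-L/3}$. For large $M$ and $L$, the fraction $\Delta'$ of all indices that are not good therefore has $\mathbb E\Delta'\le\eta$.

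Since $\operatorname{exc}(f)=\mathbb E[\,|\tanh\mu T|\,\mathbb 1\{\tilde f(X)\ne\operatorname{sgn}T\}\mid\text{data}]$, we obtain

$$\operatorname{exc}(f)\ge\tfrac{c_2}2\tanh\big(\tfrac\mu{2M}\big)\big(\operatorname{err}(f)-\Delta'\big).$$

Applying both steps with $\eta/2$ completes the proof. □

### A.6 Proof of Proposition 1

**Step I. A grid estimate.** This step assumes only $\lambda\to0$ and will be used again. Divide $[-M,M]$ into intervals of length $w$, with $0$ as an endpoint. For grid intervals $I,J$ and a label $y$, let $x^y_{IJ}$ be the larger, over the two cells $\{\pm1\}\times I\times J$, of the fraction that $f$ labels $y$. Then $x^+_{IJ}+x^-_{IJ}\ge1$.

Lemma 3 and (4) imply, uniformly in $f$ and in grid intervals $I,I',J$, that

$$\frac{\#\{i\in\{y\}\times I\times J:\ s_i(f)^2>b^2+(\operatorname{dist}(I,I')+3w)^2\}}{|\{y\}\times I\times J|}\le1-x^{-y}_{I'J}+o_P(1).\tag{9}$$

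**Step II. The upper bound.** Now $b\to\rho$. For $u\in(0,1)$, let

$$A_{J,u}=\bigcup\{I:x^+_{IJ}>u\},\qquad B_{J,u}=\bigcup\{I:x^-_{IJ}\ge1-u\}.$$

These two sets cover $[-M,M]$. For every $i$,

$$\min\{s_i,r\}\le\rho\,\mathbb 1\{s_i>0\}+4w+\int_\rho^r\mathbb 1\{s_i>s+4w\}\,ds.\tag{10}$$

Fix $t\in I$. In the cell $\{+1\}\times I\times J$, the fraction with $s_i>0$ is at most $x^+_{IJ}=\int_0^1\mathbb 1\{t\in A_{J,u}\}du$.

For large $d$, we have $\sqrt{b^2+(h(s)+3w)^2}\le s+4w$ for all $s\ge\rho$. By (9), the fraction of $\{-1\}\times I\times J$ with $s_i>s+4w$ is therefore at most

$$1-\max_{I':\operatorname{dist}(I,I')\le h(s)}x^+_{I'J}+o_P(1)\le\int_0^1\mathbb 1\{t\notin A_{J,u}^{h(s)}\}\,du+o_P(1).$$

The symmetric bounds hold with $B_{J,u}$. In either cell over $I\times J$, the fraction mislabeled relative to $f_0$ is at most $x^+_{IJ}$ if $I$ is negative, and at most $x^-_{IJ}$ if $I$ is positive.

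The cell $\{y\}\times I\times J$ contains a fraction $\frac12\nu_y(I)\mathbb P\{V\in J\}+o_P(1)$ of the sample. Summing (10) over the cells gives

$$G_r(f)+\gamma\operatorname{err}(f)\le\sum_J\mathbb P\{V\in J\}\int_0^1(\Gamma_r+\gamma e)(A_{J,u},B_{J,u})\,du+\tau+o_P(1).$$

Here $\tau$ does not depend on $f$ or $d$, and it tends to zero as $M\to\infty$ and $w\to0$.

Adding $\{|t|>M\}$ to both sets produces a cover. It does not decrease $e$, and it decreases $\Gamma_r$ by at most $r\,\nu\{|t|\ge M-r\}$. Letting $M\to\infty$ and $w\to0$ proves (5).

**Step III. The lower bound.** Given a cover, permit the label $+$ on $\{T\in A\}$ and the label $-$ on $\{T\in B\}$. Keep $Y_i$ when it is permitted, and flip it otherwise.

By (3), apart from $o_P(n)$ indices, each $i$ with $Y_i=+1$ and $T_i\in A$ has $s_i^2\ge\rho^2+\operatorname{dist}(T_i,B)^2-o(1)$. The same holds for the other class with $A,B$ interchanged. The law of large numbers gives $G_r(f)\ge\Gamma_r(A,B)-o_P(1)$. The Bayes cover yields $f_0$.

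For $r\le\rho$, (3) gives $G_r(f_1)\to r$. Uniformity in $r$ follows from the Lipschitz property. □

### A.7 Proof of Proposition 2

Fix $r>\rho$, put $H=h(r)$, and write $F=F_r$. Integrals against $m=m_\rho$ run over $(0,H)$.

**Step I. Reduction to half-lines.** Given a cover, let $\hat A=[-\beta_1,\infty)$ satisfy $\nu_-(\hat A)=\nu_-(A)$, and let $\hat B=(-\infty,\beta_2]$ satisfy $\nu_+(\hat B)=\nu_+(B)$. The Neyman–Pearson lemma gives $\nu_+(\hat A)\ge\nu_+(A)$.

The Gaussian isoperimetric inequality (Borell 1975) states that $\nu_-(A^h)\ge\Phi(\Phi^{-1}(\nu_-(A))+h)=\nu_-(\hat A^h)$. Hence

$$F(A)\le F(\beta_1)-\rho\big(\nu_+(\hat A)-\nu_+(A)\big),\tag{11}$$

and symmetrically for $B$.

Moreover, $\nu_+(\hat A)+\nu_+(\hat B)\ge1$, so $\beta_2\ge-\beta_1$. Thus $2\Gamma^*(r)$ is the maximum of the continuous function $F(\beta_1)+F(\beta_2)$ on the compact set

$$\Omega=\{(\beta_1,\beta_2)\in[-\infty,\infty]^2:\beta_2\ge-\beta_1\}.$$

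**Step II. Necessary conditions.** Changing variables from $s$ to $h$ gives

$$F'(\beta)=\rho\,\varphi(\mu+\beta)\Big[1-\int e^{(2\mu-h)\beta}dm\Big].\tag{12}$$

For $D(\beta)=F(\beta)+F(-\beta)$, it follows that

$$D'(\beta)=2\rho\,\varphi(\mu)e^{-\beta^2/2}S(\beta),\qquad S(\beta)=\int\sinh((h-\mu)\beta)\,dm-\sinh(\mu\beta).$$

We have $\psi(x)=\int_0^\infty e^{-\beta^2/2}\sinh(x\beta)\,d\beta$. In particular, $\psi$ is odd and strictly increasing. Conditions (A), (B), (C) are therefore equivalent to

$$F'(0)<0,\qquad S'(0)<0,\qquad D(\infty)<D(0),$$

respectively. If $(0,0)$ is a maximizer on $\Omega$, all three hold with weak inequalities.

**Step III. Sufficiency.** Assume (A)–(C). For $\beta\ge0$,

$$\int e^{(2\mu-h)\beta}dm\ge\int dm+\beta\Big(\mu\int dm-\int(h-\mu)\,dm\Big)>1 .$$

By (12), $F$ is strictly decreasing on $[0,\infty]$.

Next, fold the integral defining $S$ about $h=\mu$. This gives $S(\beta)=\int_{(0,\infty)}\sinh(x\beta)\,\sigma(dx)$ for a compactly supported signed measure $\sigma$, which has an atom of mass $-1$ at $\mu$.

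The density of $m$ at $h=\mu\pm x$ is a constant times $e^{-x^2/2}h/\sqrt{\rho^2+h^2}$, and $h/\sqrt{\rho^2+h^2}$ is increasing. With $x_1=\min\{(H-\mu)^+,\mu\}$, the measure $\sigma$ is consequently nonnegative on $(0,x_1)$, nonpositive on $[x_1,\mu]$, and nonnegative on $(\mu,\infty)$.

Put $M_j=\int x^{2j+1}d\sigma$, so that $M_0<0$ by (B). For $0<j<l$, let $z\mapsto\alpha z-\alpha'$ be the chord of the convex function $z^{l/j}$ through $z=x_1^{2j}$ and $z=\mu^{2j}$. Use the tangent if $x_1=\mu$. Then $\alpha>0$ and $\alpha'\ge0$, and $x^{2l}-\alpha x^{2j}+\alpha'$ has the same weak sign pattern as $\sigma$. Therefore

$$M_l\ge\alpha M_j-\alpha'M_0\ge\alpha M_j .$$

So once a moment is nonnegative, all later moments are nonnegative.

Now $S(\beta)=\sum_jM_j\beta^{2j+1}/(2j+1)!$. If every $M_j$ is negative, then $S<0$ on $(0,\infty)$. Otherwise, let $j_0$ be the first index with $M_{j_0}\ge0$. Then $S(\beta)/\beta^{2j_0+1}$ is strictly increasing and is negative near zero.

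In both cases, $D$ strictly decreases and then possibly increases. By (C), $D(\beta)<D(0)$ for all $\beta\in(0,\infty]$.

Consider $(\beta_1,\beta_2)\in\Omega\setminus\{(0,0)\}$. If both coordinates are nonnegative, monotonicity gives $F(\beta_1)+F(\beta_2)<2F(0)$. If, say, $\beta_1<0$, the sum is at most $D(-\beta_1)<2F(0)$. Thus $(0,0)$ is the unique maximizer.

**Step IV. Stability.** Still assuming (A)–(C), take covers with $\Gamma_r(A,B)\to F(0)$. By Step III, compactness and (11), we have $(\beta_1,\beta_2)\to(0,0)$ and $\nu_+(\hat A)-\nu_+(A)\to0$. Hence $(\nu_+-\nu_-)(A)\to(\nu_+-\nu_-)([0,\infty))$, that is,

$$\int_{A\triangle[0,\infty)}|\tanh\mu t|\,d\nu\to0 .$$

The analogous statement holds for $B$, so $e(A,B)\to0$.

Given $\eta>0$, there is thus $\gamma>0$ such that $e\ge\eta$ implies $\Gamma_r\le F(0)-\gamma$. Since $e\le1$ and $\Gamma_r\le F(0)$, every cover satisfies $\Gamma_r+\gamma e\le F(0)+\gamma\eta$.

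**Step V. Monotonicity in $\rho$.** Suppose that (A)–(C) hold weakly at $(\rho,H)$, and let $0<\rho'<\rho$. Decrease $H$ until $m_\rho(0,H)=1$. This preserves the weak forms of (B) and (C), because their integrands are negative below $\mu$ and positive above it.

The density of $m_{\rho'}$ exceeds that of $m_\rho$, so $m_{\rho'}(0,H')=1$ for some $H'<H$. The new probability measure is obtained by moving the mass on $(H',H)$ into $(0,H')$. The integrands in (B) and (C) are strictly increasing, so both conditions now hold strictly. A slight increase of $H'$ makes all three strict.

Consequently, for $\rho<\rho_*$ the strict conditions hold on an open interval of values of $H$, and (i) follows from Steps III and IV. For $\rho>\rho_*$, the weak conditions cannot all hold at any $H$, and (ii) follows from Step II.

Finally, $H=\mu$ satisfies (A)–(C) for small $\rho$. For large $\rho$, (A) is impossible because $m_\rho(0,\infty)=O(\rho^{-2})$. Hence $0<\rho_*<\infty$. □

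### A.8 Proof of Theorem 1

By Lemma 5, it suffices to consider $\operatorname{err}$.

**Part (i).** The case $\rho=0$ is Theorem 2(i) with $p=1$. For $\rho>0$, take $r_0,r_1$ from Proposition 2. Since $F_r(0)$ is strictly increasing in $r$, we may choose

$$\kappa=r_1,\qquad F_{r_0}(0)<\theta<F_{r_1}(0).$$

By Proposition 1, w.h.p. $\max_fG_{r_0}(f)<\theta<\max_fG_\kappa(f)$. By Lemma 1, the tuning is nontrivial, and every optimal $f$ maximizes $G_{r'}$ for some $r'\in[r_0,r_1]$. In particular, $G_{r'}(f)\ge F_{r'}(0)-o_P(1)$, uniformly in $r'$.

Fix $\eta>0$. For each $r\in[r_0,r_1]$, take $\gamma$ from Proposition 2. By (5) and the Lipschitz property, all $f$ and all $r'\in[r_0,r_1]$ with $|r'-r|<\gamma\eta$ satisfy

$$G_{r'}(f)+\gamma\operatorname{err}(f)\le F_{r'}(0)+3\gamma\eta+o_P(1).$$

Finitely many such neighborhoods cover $[r_0,r_1]$. Hence every optimal policy has $\operatorname{err}(f)\le3\eta+o_P(1)$.

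**Part (ii).** By passing to subsequences, assume that $\rho_d\to\rho\in(\rho_*,\infty]$. We find $\delta>0$ such that, w.h.p., no policy with $\operatorname{err}(f)\le\delta$ maximizes any $G_r$. Lemma 1 then completes the proof.

*Case $\rho<\infty$.* Choose $r_1\in(\rho,\rho/\Phi(\mu))$. Since $F_r(0)$ is bounded in $r$, choose $r_2>r_1$ with $F_{r_2}(0)<r_2/2$. Note that

$$F_r(0)=\mathbb E\big[\mathbb 1\{YT>0\}\min\{r,\sqrt{\rho^2+T^2}\}\big].$$

By Lemma 4(a), for every $\eta>0$ there is $\delta>0$ such that, w.h.p., all $f$ with $\operatorname{err}(f)\le\delta$ satisfy

$$G_r(f)\le F_r(0)+\eta\ \ \text{for }r\in[r_1,r_2],\qquad G_r(f)/r\le\Phi(\mu)+\eta\ \ \text{for all }r .$$

For small $\eta$, such a policy is beaten in each of three ranges.

- For $r\le r_1$, we have $G_r(f_1)/r\ge G_{r_1}(f_1)/r_1\ge\rho/r_1-o_P(1)$, and $\rho/r_1>\Phi(\mu)$.
- For $r_1\le r\le r_2$, the continuous function $\Gamma^*(r)-F_r(0)$ has a positive minimum by Proposition 2, and Proposition 1 applies.
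- For $r\ge r_2$, we have $G_r(f)/r\le G_{r_2}(f)/r_2<1/2$, so a constant policy is better.

*Case $\rho=\infty$.* Here $b\to\infty$. Fix $\eta\in(0,1/10)$ and $M$ with $\mathbb P\{|V|>M\}<\eta$ for all $d$. Let $O=\{j:|V_j|>M\}$, so that w.h.p. $|O|\le2\eta n$. For a policy $f$ and a label $y$, define

$$o_y(x)=\min\big\{b,\ \operatorname{dist}\big(x,\{X_j:j\in O,\ f(X_j)\ne y\}\big)\big\}.$$

This function is 1-Lipschitz. By the Gaussian Poincaré inequality, its variance under $N(y\mu e_1,I_d)$ is at most one. Denote its mean by $\bar o_y$.

Condition on $O$ and its observations. The other observations are i.i.d., with their law conditioned on $|V|\le M$. For a fixed labeling of $O$, each violates

$$|o_{Y_i}(X_i)-\bar o_{Y_i}|\le\sqrt b$$

with probability at most $2/b$. The probability that some labeling of $O$ has at least $\eta n$ violations is at most $4^n(2/b)^{\eta n}\to0$. By (3), isolated indices outside $O$ have $o_{Y_i}(X_i)\ge0.7b$. Hence, w.h.p., $b/2\le\bar o_\pm\le b$ for every $f$.

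Let $f'$ equal $f$ on $O$ and equal the observed labels elsewhere. By (2), every isolated, nonviolating $i\notin O$ satisfies $s_i(f')\ge(1-o(1))\bar o_{Y_i}$.

If $\operatorname{err}(f)\le\delta$, Lemma 4(b) shows that all but $O(\eta)n$ indices satisfy

$$s_i(f)\le\mathbb 1\{Y_iT_i>0\}(1+\eta)\,o_{Y_i}(X_i)\le\mathbb 1\{Y_iT_i>0\}(1+2\eta)\,\bar o_{Y_i}.$$

Put $q=\frac12\sum_y\min\{\bar o_y/r,1\}$. W.h.p., uniformly in $f$ and $r$ and with absolute constants,

$$G_r(f)/r\le\Phi(\mu)q+O(\eta),\qquad G_r(f')/r\ge q-O(\eta).$$

For small $\eta$, Lemma 1(ii) shows that $f$ is not a maximizer. □

### A.9 Proof of Corollary 1

Since $G_r\le r$, levels $r<\theta$ can be discarded in Lemma 1. Proposition 1 then gives the limit. If $\rho\ge\kappa$, then $\Gamma^*(r)=r$ on $[\theta,\kappa]$, and the limit is $\theta/\kappa$.

Every cover has $\nu_-(A)+\nu_+(B)\ge2\Phi(-\mu)$, so $\Gamma^*(r)\le\rho+r\Phi(\mu)$. This gives the lower bound when $\rho\le\theta$. For the upper bound, take $r=\sqrt\theta>\rho$ and use $\Gamma^*(r)\ge F_r(0)\ge r\Phi(\mu-r)\ge r(\Phi(\mu)-r)$. □

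### A.10 Proof of Theorem 2

By Lemma 5, it suffices to consider $\operatorname{err}$.

**Part (i).** Lemma 2 gives $\lambda\to0$ and $b^2/p\to0$. Fix a small $h>0$ and set

$$\kappa=(b^2+h^2)^{p/2},\qquad \theta=(\Phi(\mu)-h)\kappa .$$

By (3), all but $o_P(n)$ indices with $Y_iT_i>2h$ have $s_i(f_0)^2\ge b^2+h^2$. Thus $G_\kappa(f_0)/\kappa\ge\Phi(\mu-2h)-o_P(1)$, and $\Phi(\mu-2h)>\Phi(\mu)-h$. By Lemma 1, w.h.p. the tuning is nontrivial and every optimal $f$ satisfies

$$G_\kappa(f)/\kappa>\Phi(\mu)-h.\tag{13}$$

Use the grid of Appendix A.6 with $3w<h$. For $s_i^2\le b^2+9w^2$, the inequality $(1+x)^p\ge1+px$ gives

$$\frac{s_i^p}\kappa\le\Big(1+p\,\frac{h^2-9w^2}{b^2+9w^2}\Big)^{-1/2}\le\frac{3w}h+o(1).$$

For the remaining indices, apply (9) with $I'=I$. Write $q^\pm_{IJ}=\frac12\nu_\pm(I)\mathbb P\{V\in J\}$. If $I$ is positive, their contribution to $G_\kappa(f)/\kappa$ over $I\times J$ is, up to $o_P(1)$, at most

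$$q^+_{IJ}(1-x^-_{IJ})+q^-_{IJ}(1-x^+_{IJ})\le q^+_{IJ}-(q^+_{IJ}-q^-_{IJ})x^-_{IJ}.$$

Negative intervals are symmetric. Let $\bar x_{IJ}$ denote $x^-_{IJ}$ for positive $I$ and $x^+_{IJ}$ for negative $I$. For large $M$ and small $w$, summing and using (13) shows that w.h.p.

$$\sum_{I,J}|q^+_{IJ}-q^-_{IJ}|\,\bar x_{IJ}\le2h .$$

If $I\subseteq\{|t|\ge\sqrt h\}$, then $|q^+_{IJ}-q^-_{IJ}|\ge\tanh(\mu\sqrt h)(q^+_{IJ}+q^-_{IJ})$. The other intervals and the region outside the grid have total probability $O(\sqrt h)$. Therefore $\operatorname{err}(f)=O(\sqrt h)$ w.h.p., with a constant depending only on $\mu$. Letting $h\to0$ sufficiently slowly proves (i).

**Parts (ii) and (iii).** Take $C_\mu\ge4$, so that $b\sim\rho_d$ and $\lambda\sim\rho_d^2/\sqrt d$. Pass to a subsequence on which $\lambda$ converges. For a cost $c$ and a level $r$, define $g(z)=\min\{1,c(\sqrt z)/r\}$ for $z\ge0$, and $g(z)=0$ otherwise. This function is nondecreasing, takes values in $[0,1]$, and satisfies $g(0)=0$.

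Put $\eta=\Phi(-\mu)/20$, choose $K$ with $\mathbb P\{T^2>K-2\}<\eta$, and write $\ell=b^2+2\lambda V-\lambda^2/4$. Lemma 4(a) and (3) give $\delta>0$ such that all $f$ with $\operatorname{err}(f)\le\delta$ satisfy

$$\begin{aligned}G_r(f)/r&\le\Phi(\mu)\,\mathbb E g(\ell+K-1)+2\eta+o_P(1),\\ G_r(f_1)/r&\ge\mathbb E g(\ell-1)-o_P(1).\end{aligned}$$

We used the independence of $V$ and $(Y,T)$. The errors are uniform in $c$ and $r$. Indeed, each $g$ is a mixture of indicators of half-lines, and the uniform error of an empirical distribution function is $O_P(n^{-1/2})$ for every underlying law.

We claim that, if $C_\mu$ is large enough, then for large $d$

$$\mathbb E g(\ell+K-1)\le\mathbb E g(\ell-1)+\eta.\tag{14}$$

In case (iii), the density of $\ell$ is at most $1/(2\lambda)$. The difference of the two expectations is therefore at most $K/(2\lambda)$ for every such $g$.

In case (ii), w.h.p. $\ell-1\ge b^2/2$. For $z\ge b^2/2$, the type-$p$ cost satisfies

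$$g(z+K)\le(1+K/z)^{p/2}g(z)\le e^{Kp/b^2}g(z).$$

The difference is then at most $e^{Kp/b^2}-1+o(1)$. This proves (14) in both cases.

It follows that $G_r(f)/r\le\Phi(\mu)G_r(f_1)/r+3\eta+o_P(1)$. Since $3\eta<\Phi(-\mu)/2$, Lemma 1 shows that w.h.p. no policy with $\operatorname{err}(f)\le\delta$ is optimal for a nontrivial tuning from the family. □

### A.11 Proof of Corollary 2

If the upper bound in (i) failed for infinitely many $d$, we could select offending sample sizes along which $\rho_d$ converges to a limit at most $\rho$. This contradicts Theorem 1(i). Similarly, if no constant gave the upper bound for type-$p$ costs in (ii), we could select offending $d,p,n$ with $\rho_d^2=o(\min\{p,\sqrt d\})$, contradicting Theorem 2(i). For the family of all costs, take $p=\sqrt d$.

For the lower bounds, choose $n$ by rounding up so that, in the three respective cases,

$$\rho_d\sim\rho',\qquad \rho_d^2\sim2C_\mu\min\{p,\sqrt d\},\qquad \rho_d^2\sim2C_\mu\sqrt d .$$

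Suppose that arbitrarily small $\delta$ were attained with probability at least $1/2$ at these sample sizes, for arbitrarily large $d$. A diagonal sequence would then contradict out-of-sample failure in Theorem 1(ii) or Theorem 2(ii)–(iii). Thus $N(d,\delta)>n$ for all sufficiently small $\delta$ and large $d$. □
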